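# A Dichotomy for Linear Pointer Arithmetic in Incorrectness Separation Logic over Block Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Nakazawa's Incorrectness Separation Logic (ISL) with arrays describes loops by infinite disjunctions and leaves entailment to an oracle. We determine when these devices can be avoided, for block-offset memory and finite assertions whose array predicates range over a finite data type. We divide all linear constraints into *tame* ones, such as $x+y\le z$ and every disequality, and *wild* ones, such as $x=y+1$ and $z\le x+y$. For every program, a triple has a finite derivation by loop unrolling if and only if its postcondition can be reached with a bounded number of wild steps. For programs with only tame constraints, validity is decidable, provided that the offsets and wild constraints of the precondition use only free, unmodified variables. This holds although such programs can simulate counter machines. If any single wild constraint is allowed, the valid triples are no longer recursively enumerable. The main tool is an extension of Higman's lemma to maps that preserve tame constraints.

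**Keywords:** Separation Logic · Incorrectness Logic · Array · Completeness · Decidability · Well-Quasi-Order

## 1 Introduction

### 1.1 Background

A bug finder should report only bugs that can really occur. Reverse Hoare Logic [7] and Incorrectness Logic [18] give this requirement a logical form. The triple $[P]\ \mathbb C\ [\epsilon:Q]$ says that every state satisfying $Q$ results from some execution of $\mathbb C$ that starts in $P$ and ends normally ($\epsilon=ok$) or in an error ($\epsilon=er$). Incorrectness Separation Logic (ISL) [20] applies such triples to heaps. Its assertions include *negative heaps*, which record deallocated cells.

Lee and Nakazawa studied the relative completeness [6] of ISL, first for single cells [12] and then for variable-length arrays and pointer arithmetic [13]. They describe the result of a loop by a disjunction over all numbers of iterations. Their logic therefore has infinite assertions, a rule with infinitely many premises, and an oracle for entailment. They name the infinite syntax as an obstacle to building an automatic prover.

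Some triples do need every iteration. For example,
$$[i\approx 0]\ (i:=i+1)^\star\ [ok:\mathsf{emp}]$$
is valid, but no finite unrolling reaches all final values of $i$. Two questions follow. Which valid triples can be proved by finite unrolling, as symbolic execution would prove them? For which programs can validity be decided?

### 1.2 Our Contribution: The Boundary of Finite and Decidable ISL

Consider the following two loops.

```c
while (nondet()) {
  off = nondet();
  assume(off + len <= cap);          // a bounds check: tame
  node = alloc(2);
  node[0] = off; node[1] = list; list = node;
}
while (nondet()) i = i + 1;          // counting: wild
```

The first loop builds unbounded heaps and uses addition. Nevertheless, every valid triple about it has a finite derivation. We show that allocation, deallocation, pointer chasing and array updates never force an infinite disjunction. Only arithmetic that can count does so.

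Our memory model differs from that of [13] in two ways. An address is a block name with an offset, as in CompCert [14]. Also, the array predicate describes cells of a finite data type, such as bytes, while programs and points-to assertions may put arbitrary numbers and pointers in any cell. Without either choice, validity is undecidable even for programs that use no addition (Proposition 2).

In this model, and for finite assertions, we prove the following.

* **Extending Higman's lemma to tame constraints (Section 3).** Finite sets of natural numbers with finitely many labels are well-quasi-ordered by the increasing maps that preserve labels and a given finite set of tame constraints (Theorem 1).

* **Characterizing finite derivability (Sections 4 and 5).** For an arbitrary program, a triple has a finite derivation if and only if there is a uniform bound on the number of wild steps needed to reach its postcondition (Theorem 2). In particular, finite ISL is relatively complete for all programs whose loops are tame.

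* **Deciding validity (Section 5).** Validity is decidable for tame programs with *anchored* preconditions, whose offsets and wild constraints use only free, unmodified variables. It is also decidable for arbitrary preconditions if the loops are tame and the postcondition has no positive array predicate (Theorem 3). Partial correctness of tame programs is undecidable.

* **Proving the dichotomy (Section 6).** Every wild constraint, added to plain comparisons, destroys finite completeness and makes validity $\Pi^0_1$-hard. Hence no effective proof system is sound and complete for the resulting language (Theorem 4).

A loop that advances an unbounded index by exactly one lies on the wild side. Individual loops of this kind can be proved with backward variants [18], but Theorem 4 shows that no effective method covers all of them.

## 2 Incorrectness Separation Logic

### 2.1 Assertions

Values are natural numbers. We fix $K\ge1$ and call the values below $K$ *data*. A *cell* is a pair $(p,i)$ of a block name $p\ge1$ and an offset $i\ge0$. The name $0$ serves as null.

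**Definition 1 (States).** A *heap* is a finite partial map from cells to $\mathbb N\cup\{\bot\}$. A cell is *live* if it holds a number and *dead* if it holds $\bot$. A heap is *exact* if each block $p$ has numbers $\mathrm{len}(p)\le\mathrm{ext}(p)$ such that its live offsets are $[0,\mathrm{len}(p))$ and its dead offsets are $[\mathrm{len}(p),\mathrm{ext}(p))$. A *state* consists of a store, which maps variables to $\mathbb N$, and an exact heap.

An *operand* is a variable or a numeral. In the syntax, $p,i,v$ range over operands.

**Definition 2 (Assertions).**
$$
\begin{aligned}
t&::=n\mid x\mid t+t &&\text{terms}\\
\alpha&::=t\approx t'\mid t\not\approx t'\mid t\le t'\mid t<t' &&\text{constraints}\\
\psi&::=\psi*\psi\mid \mathsf{emp}\mid\alpha\mid p[t]\mapsto v\mid \mathsf{arr}(p,t,t')\mid\overline{\mathsf{arr}}(p,t,t') &&\text{symbolic heaps}\\
P&::=\textstyle\bigvee_{j=1}^m\exists\vec x_j.\psi_j\quad(m\ge0) &&\text{assertions}
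\end{aligned}
$$

As in [13], $*$ splits the heap into two disjoint parts, and $\mathsf{emp}$ and true constraints hold on the empty heap only. The atom $p[t]\mapsto v$ describes the single cell $(p,t)$ with content $v$. Both array atoms require $t\le t'$ and describe the cells $(p,i)$ with $t\le i<t'$. These cells hold arbitrary data for $\mathsf{arr}$ and are dead for $\overline{\mathsf{arr}}$. Entailment $P\models Q$ is taken over states.

We call $\mapsto$ and $\mathsf{arr}$ the *live atoms*. The *range* of an array atom is $[t,t')$, and that of $p[t]\mapsto v$ is $[t,t+1)$. The two terms of a range are its *endpoints*.

Let $\mathrm{Ex}(\psi)$ say that the ranges of $\psi$ are well formed and that its atoms partition the live and dead cells of an exact heap. This is a Boolean combination of order comparisons between block operands, endpoints and $0$.

### 2.2 Program Language

**Definition 3 (Programs).**
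$$
\begin{aligned}
\mathsf c::={}&\mathtt{skip}\mid\mathtt{error}()\mid x:=t\mid x:=*\mid\mathtt{assume}(\alpha)\\
&\mid x:=\mathtt{alloc}(v)\mid\mathtt{free}(p,i)\mid x:=p[i]\mid p[i]:=v\\
\mathbb C::={}&\mathsf c\mid\mathbb C;\mathbb C\mid\mathbb C+\mathbb C\mid\mathbb C^\star
\end{aligned}
$$

The commands of the first line have their usual meaning, and among them only $\mathtt{error}()$ fails. The heap commands act as follows.

* $x:=\mathtt{alloc}(v)$ chooses a block $p\ge 1$ with $\mathrm{len}(p)=0$, fills its offsets $[0,v)$ with arbitrary data, and sets $x$ to $p$. Freed blocks may be reused. The command never fails, and it has no execution if $v=0$.
* $\mathtt{free}(p,i)$ makes all live cells of block $p$ dead if $i=0$ and $(p,0)$ is live. Otherwise it fails.
* Loads and stores succeed if $(p,i)$ is live, and fail otherwise.

A failing command leaves the state unchanged. Note that **no command removes a cell from the domain of the heap**.

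A *step* is a pair $(\mathsf c,\epsilon)$. It denotes the possibly empty relation formed by the executions of $\mathsf c$ with exit condition $\epsilon$. A *trace* is a sequence of steps and denotes their composition. The traces of a program form the following regular languages:
$$
\begin{aligned}
\mathrm{Tr}_\epsilon(\mathsf c)&=\{(\mathsf c,\epsilon)\}, &
\mathrm{Tr}_\epsilon(\mathbb C_1+\mathbb C_2)&=\mathrm{Tr}_\epsilon(\mathbb C_1)\cup\mathrm{Tr}_\epsilon(\mathbb C_2),\\
\mathrm{Tr}_{ok}(\mathbb C_1;\mathbb C_2)&=\mathrm{Tr}_{ok}(\mathbb C_1)\mathrm{Tr}_{ok}(\mathbb C_2), &
\mathrm{Tr}_{er}(\mathbb C_1;\mathbb C_2)&=\mathrm{Tr}_{er}(\mathbb C_1)\cup\mathrm{Tr}_{ok}(\mathbb C_1)\mathrm{Tr}_{er}(\mathbb C_2),\\
\mathrm{Tr}_{ok}(\mathbb C^\star)&=\mathrm{Tr}_{ok}(\mathbb C)^*, &
\mathrm{Tr}_{er}(\mathbb C^\star)&=\mathrm{Tr}_{ok}(\mathbb C)^*\,\mathrm{Tr}_{er}(\mathbb C).
\end{aligned}
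$$

**Definition 4 (Validity).** The weakest postcondition $\mathrm{WPO}[\![P,\tau]\!]$ is the set of states that the trace $\tau$ reaches from states satisfying $P$. A set $T$ of traces *covers $Q$ from $P$* if every state satisfying $Q$ lies in $\mathrm{WPO}[\![P,\tau]\!]$ for some $\tau\in T$. The triple $[P]\ \mathbb C\ [\epsilon:Q]$ is *valid* if $\mathrm{Tr}_\epsilon(\mathbb C)$ covers $Q$ from $P$.

Given a triple, let $X$ be the finite set of variables that occur in $\mathbb C$ or are free in $P$ or $Q$. We rename bound variables apart from $X$ and regard stores as functions on $X$. A variable is *fixed* if it belongs to $X$ and $\mathbb C$ never assigns to it. The precondition $P$ is *anchored* if its endpoints and its wild constraints, defined next, contain only fixed variables.

### 2.3 Tame and Wild Constraints

Read $t<t'$ as $t+1\le t'$, and cancel variables that occur on both sides. Every constraint then takes the form
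$$b_1y_1+\dots+b_ry_r+c\ \ R\ \ a_1x_1+\dots+a_{r'}x_{r'},\tag{1}$$
where $R\in\{\le,\approx,\not\approx\}$, the variables are distinct, their coefficients are positive, and $c\in\mathbb Z$.

**Definition 5 (Tame constraints).** The constraint (1) is *tame* in the following cases, and *wild* otherwise.

* (T1) $R$ is $\not\approx$.
* (T2) $r=0$, or $r'=0$, or there is no solution in $\mathbb N$.
* (T3) It has the form $ay\approx ax$.
* (T4) $R$ is $\le$ and $r'=1$, and for each $j$ either $b_j>a_1$, or $b_j=a_1$ and $c>-a_1$.

For example, $x+y\le z$, $2x+5<y$ and $x+y\not\approx 3z$ are tame. The constraints $x\approx y+1$, $x\le y+1$, $x\le 2y$ and $z\le x+y$ are wild.

An *instance* of a constraint is obtained by substituting variables for variables, possibly identifying some. Instances of tame constraints are tame. For (T4), note that identifying $x_1$ with some $y_j$ gives $r'=0$. A comparison of two operands is called *basic*, and is tame.

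The constraint of $\mathtt{assume}(\alpha)$ is $\alpha$, and that of $x:=t$ is $z\approx t$ with $z$ fresh. A command or step is *wild* if it has a wild constraint. A program is *tame* if it has no wild command. It has *tame loops* if no wild command occurs under a $\star$.

Tame programs can perform arbitrary arithmetic on data, since a relation on data is a finite choice between basic tests. They also include the array-free programs of [20, 12], apart from local declarations, which we omit.

### 2.4 Proof Rules

**Lemma 1.** For every assertion $P$ and trace $\tau$, one can compute an assertion $\mathsf{wpo}(P,\tau)$ that defines $\mathrm{WPO}[\![P,\tau]\!]$.

The construction is in Appendix A. Our calculus is a finite counterpart of that of [13], with the one-sided choice rule of [18]. The index set $I$ of Disj is finite and may be empty.
$$
\frac{}{[P]\,\mathsf c\,[\epsilon:\mathsf{wpo}(P,(\mathsf c,\epsilon))]}\ \text{Atom}
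\qquad
\frac{[P]\,\mathbb C_j\,[\epsilon:Q]\quad j\in\{1,2\}}{[P]\,\mathbb C_1+\mathbb C_2\,[\epsilon:Q]}\ \text{Choice}
$$
$$
\frac{[P]\,\mathbb C_1\,[er:Q]}{[P]\,\mathbb C_1;\mathbb C_2\,[er:Q]}\ \text{Seq1}
\qquad
\frac{[P]\,\mathbb C_1\,[ok:R]\quad[R]\,\mathbb C_2\,[\epsilon:Q]}{[P]\,\mathbb C_1;\mathbb C_2\,[\epsilon:Q]}\ \text{Seq2}
$$
$$
\frac{}{[P]\,\mathbb C^\star\,[ok:P]}\ \text{Loop0}
\qquad
\frac{[P]\,\mathbb C^\star;\mathbb C\,[\epsilon:Q]}{[P]\,\mathbb C^\star\,[\epsilon:Q]}\ \text{Loop1}
$$
$$
\frac{P'\models P\quad[P']\,\mathbb C\,[\epsilon:Q']\quad Q\models Q'}{[P]\,\mathbb C\,[\epsilon:Q]}\ \text{Cons}
\qquad
\frac{[P_j]\,\mathbb C\,[\epsilon:Q_j]\ \ (j\in I)}{[\bigvee_jP_j]\,\mathbb C\,[\epsilon:\bigvee_jQ_j]}\ \text{Disj}
$$
We will not need a frame rule.

**Lemma 2.** $\vdash[P]\ \mathbb C\ [\epsilon:Q]$ holds if and only if some finite $T\subseteq\mathrm{Tr}_\epsilon(\mathbb C)$ covers $Q$ from $P$. In particular, the calculus is sound.

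*Proof.* From left to right, use induction on the derivation. The two axioms need one trace each. Seq2 concatenates two finite sets of traces, and Disj takes a finite union. The other rules keep the set of their premise. For Loop1 this uses $\mathrm{Tr}_\epsilon(\mathbb C^\star;\mathbb C)\subseteq\mathrm{Tr}_\epsilon(\mathbb C^\star)$.

Conversely, $[P]\ \mathbb C\ [\epsilon:\mathsf{wpo}(P,\tau)]$ is derivable for each $\tau\in\mathrm{Tr}_\epsilon(\mathbb C)$. This follows by induction on $\mathbb C$, with an inner induction on the number of iterations for loops. Apply Disj over $T$, and then Cons. ∎

The only nontrivial entailment in this derivation is $Q\models\bigvee_{\tau\in T}\mathsf{wpo}(P,\tau)$, which says that $T$ covers $Q$ from $P$.

## 3 A Well-Quasi-Order for Tame Constraints

### 3.1 Extending Higman's Lemma

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an ascending pair. Every infinite sequence then has an infinite ascending subsequence. We use the following theorem.

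**Higman's theorem [9].** On the ground terms over a finite signature, let $\preceq$ be the least quasi-order for which every operation is monotone and $t_j\preceq f(t_1,\dots,t_r)$ always holds. Then $\preceq$ is a wqo.

A map *preserves* a relation if it sends each tuple of its domain that satisfies the relation to a tuple that satisfies it. Tuples may have repeated entries.

A *jump* is a monotone, Presburger-definable function $f:\mathbb N^r\to\mathbb N$, with $r\ge 1$, such that $f(\vec y)>\max\vec y$. We write $R_f(\vec y,x)$ for $f(\vec y)\le x$. The successor function $\mathrm{succ}$ is a jump, and $R_{\mathrm{succ}}$ is $<$.

**Lemma 3.** From a finite set $\Gamma$ of tame constraints one can compute a number $c_0$, a finite set $F\ni\mathrm{succ}$ of jumps, and a finite set $L$ of affine forms with the following property. Suppose that $\{0,\dots,c_0\}\subseteq U\subseteq\mathbb N$ and that $g:U\to\mathbb N$ fixes $0,\dots,c_0$. If $g$ preserves $R_f$ for all $f\in F$ and $\ell\ne0$ for all $\ell\in L$, then $g$ preserves every member of $\Gamma$.

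*Proof.* Let $c_0$ bound the numbers $|c|$ in the forms (1). Since $\mathrm{succ}\in F$, the map $g$ is strictly increasing.

For (T1), put the difference of the two sides into $L$. Constraints of type (T3) and unsatisfiable constraints are preserved by every map. In the remaining cases of (T2), all solutions lie in $[0,c_0]$, except for $c\le\sum a_jx_j$. For that constraint, either all $x_j$ are fixed by $g$, or some $x_j>c_0$ and then $g(x_j)>c_0\ge c$.

For (T4) with $r\ge1$, write $a=a_1$ and $x=x_1$, and put
$$f(\vec y)=\max\Big(\big\lceil(\textstyle\sum_j b_jy_j+c)/a\big\rceil,\ 1+\max\vec y\Big)$$
into $F$. A solution with $x>\max\vec y$ satisfies $R_f$. This relation is preserved, and it implies the constraint.

Now take a solution with $x\le y_j=\max\vec y$. Then
$$(b_j-a)y_j+a(y_j-x)+\textstyle\sum_{l\ne j}b_ly_l\le-c,$$
and all summands are nonnegative. If $b_j>a$, all entries of the solution are at most $c_0$, so $g$ fixes them. If $b_j=a$, then $-c<a$ forces $x=y_j$. The terms $ay_j$ and $ax$ then cancel both before and after applying $g$, and the other $y_l$ are at most $c_0$. ∎

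A *labelled set* is a finite subset of $\mathbb N$ with a map to a fixed finite set of labels. An *$F$-map* is a map that preserves labels and all $R_f$ with $f\in F$.

**Lemma 4.** Let $F\ni\mathrm{succ}$ be a finite set of jumps. Labelled sets are well-quasi-ordered by the existence of an $F$-map.

*Proof.* The empty set maps into every set, so we consider nonempty sets. Take the signature with the constant $0$, a binary $\max$, the members of $F$, and a unary symbol $\mathrm{nx}_\lambda$ for each label $\lambda$.

A labelled set $V$ gives each term $t$ a value $t^V\in\mathbb N\cup\{\infty\}$. Here $\mathrm{nx}_\lambda(a)$ is the least element of $V$ that has label $\lambda$ and is at least $a$, or $\infty$ if there is none. An operation with an argument $\infty$ returns $\infty$. Every operation is monotone and at least as large as each of its arguments. Hence $t\preceq t'$ implies $t^V\le t'^V$.

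For an element $u$ of a labelled set $U$, with label $\lambda(u)$, define
$$t_u=\mathrm{nx}_{\lambda(u)}\Big(\max\big(\{0\}\cup\{f(t_{u_1},\dots,t_{u_r})\mid f\in F,\ \vec u\in U^r,\ f(\vec u)\le u\}\big)\Big).$$
The recursion is well founded because $f(\vec u)\le u$ implies $u_j<u$. By induction, $t_u^U\le u$. Put $t_U=t_{\max U}$. Since $\mathrm{succ}\in F$, every $t_u$ is a subterm of $t_U$.

Suppose that $t_U\preceq t_V$. Then $t_u^V\le t_U^V\le t_V^V\le\max V$ for all $u\in U$. So $g(u)=t_u^V$ is an element of $V$ with label $\lambda(u)$. By the definition of $t_u$, the map $g$ preserves every $R_f$. Higman's theorem completes the proof. ∎

Disequalities are not monotone, so they need a different argument. We show that, in the limit of an ascending sequence, all but finitely many elements can be moved independently.

**Theorem 1.** Let $\Gamma$ be a finite set of tame constraints. For every infinite sequence $U_1,U_2,\dots$ of labelled sets, there are $m<n$ and a strictly increasing map $U_m\to U_n$ that preserves labels and every member of $\Gamma$.

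*Proof.* Take $c_0,F,L$ from Lemma 3. Add $0,\dots,c_0$ to each $U_n$, using a new label for the elements that were absent. Then extend the label of each element $u$ by $\min(u,c_0+1)$. Label-preserving maps now fix $0,\dots,c_0$ and send original elements to original elements. It suffices to find an $F$-map $U_m\to U_n$ that preserves $\ell\ne0$ for all $\ell\in L$.

By Lemma 4, we may pass to a subsequence with $F$-maps $U_1\to U_2\to\cdots$. Form its direct limit $\Omega=\bigcup_n\Omega_n$. Thus $\Omega_1\subseteq\Omega_2\subseteq\cdots$, and there are bijections $\nu_n:\Omega_n\to U_n$ such that $\nu_{n+1}\nu_n^{-1}$ is the given $F$-map.

The set $\Omega$ inherits the labels. Say that $R_f(\vec w,w)$ holds in $\Omega$ if $f(\nu_n\vec w)\le\nu_nw$ for some $n$, equivalently for all large $n$. The following facts are immediate.

* $R_{\mathrm{succ}}$ is a linear order $<$ on $\Omega$.
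* $R_f(\vec w,w)$ implies $w_j<w$, and it stays true when the $w_j$ are lowered.
* Each $\nu_n^{-1}:U_n\to\Omega$ is an $F$-map.
* On any finite $S\subseteq\Omega$, the map $\nu_n$ is an $F$-map for all large $n$.

A *morphism on* a finite set $S\subseteq\Omega$ is an $F$-map $S\to\Omega$. By the second fact, the pointwise minimum of two morphisms on $S$ is a morphism.

Say that $S$ *pins* $v\in S$ if the morphisms on $S$ send $v$ to only finitely many elements. Let $Z$ be the set of elements pinned by some finite set. It contains the unique element $o$ that has the label of $0$.

*Claim 1. $Z$ is finite.*

Otherwise we can choose $v_1,v_2,\dots$, pinned by $S_1,S_2,\dots$, so that for $i<j$ no morphism on $S_i$ sends $v_i$ to $v_j$. Choose $n_i$ such that $\nu_{n_i}$ is an $F$-map on $S_i$, and mark the element $\nu_{n_i}(v_i)$ of $U_{n_i}$. Apply Lemma 4 with the mark as part of the label. We obtain $i<j$ and an $F$-map $g:U_{n_i}\to U_{n_j}$ that respects the mark. Then $\nu_{n_j}^{-1}g\nu_{n_i}$ is a morphism on $S_i$ that sends $v_i$ to $v_j$, a contradiction.

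Choose a pinning set for each element of $Z$, and let $S_0\supseteq Z$ be their union.

*Claim 2. Every morphism $g$ on a finite set $S\supseteq S_0$ fixes $Z$ pointwise.*

If $v\in Z$, then $g(S)$ pins $g(v)$, because morphisms compose. So $g$ is a strictly increasing map of the finite set $Z$ into itself, and hence is the identity on $Z$.

A *box* for $S$ is a family $(T_w)_{w\in S}$ of nonempty finite subsets of $\Omega$ such that every choice of elements $g(w)\in T_w$ is a morphism.

*Claim 3. For every finite $S\supseteq S_0$ and every $D\ge1$, there is a box with $|T_w|\ge D$ for all $w\in S\setminus Z$.*

Start with $T_w=\{w\}$. It suffices to enlarge one set $T_v$, with $v\notin Z$, while keeping the sizes of the others. Pick $v'\in T_v$. Morphisms are injective, so Claim 2 gives $v'\notin Z$. Hence there are morphisms $g_1,\dots,g_D$ on $\bigcup_wT_w$ with $g_1(v')<\dots<g_D(v')$.

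Replace each $g_d$ by $\min(g_d,\dots,g_D)$. The values at $v'$ do not change, and now $g_1\le\dots\le g_D$ pointwise. Put
$$T'_w=g_1(T_w)\ \ (w<v),\qquad T'_v=\{g_1(v'),\dots,g_D(v')\},\qquad T'_w=g_D(T_w)\ \ (w>v).$$
A choice from this family has the form $w\mapsto g_{d(w)}(g(w))$, where $g$ is a choice from the old box and $d$ is nondecreasing.

If $R_f(\vec w,w)$ holds in $S$, then $R_f(g_{d(w)}g\vec w,\ g_{d(w)}gw)$ holds. Since $w_j<w$, replacing $g_{d(w)}$ by $g_{d(w_j)}$ in the $j$th argument can only lower that argument. So the choice is a morphism, which proves the claim.

We now choose $m$ and $n$. For each large $n$, consider the set of pairs $(\ell,\vec z)$ with $\ell\in L$, $\vec z$ a tuple over $Z$, and $\ell(\nu_n\vec z)\ne0$. There are finitely many such sets, so one of them occurs for an infinite set $J$ of indices.

Fix $m\in J$ with $S_0\subseteq\Omega_m$. Let $D$ exceed the number of pairs $(\ell,\vec w)$ with $\vec w$ a tuple over $\Omega_m$, and take a box for $\Omega_m$ from Claim 3. Fix $n\in J$ with $n>m$ such that $\nu_n$ is an $F$-map on the union of the box.

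Choose $g(w)\in T_w$ uniformly and independently. Then $\nu_ng\nu_m^{-1}$ is an $F$-map $U_m\to U_n$. Consider a pair with $\ell(\nu_m\vec w)\ne0$, and view $\ell(\nu_ng\vec w)$ as an affine function of the numbers $\nu_ng(w)$ with $w\notin Z$.

* If one of these numbers has a nonzero coefficient, the function vanishes with probability at most $1/D$.
* Otherwise, the entries of $\vec w$ outside $Z$ cancel. Replace them by $o$ to obtain a tuple $\vec z$ over $Z$. Then $\ell(\nu_m\vec z)=\ell(\nu_m\vec w)\ne0$. By Claim 2 and the choice of $J$, we get $\ell(\nu_ng\vec w)=\ell(\nu_n\vec z)\ne0$.

There are fewer than $D$ pairs, so some choice of $g$ preserves all the disequalities. ∎

For $\Gamma=\emptyset$, Theorem 1 is Higman's lemma on words.

### 3.2 Patterns

Fix a finite set $\Delta$ of constraints, a finite nonempty set $\Lambda$ of colours, and a tuple $\vec x$ of variables called *parameters*.

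A *pattern* is an existentially quantified conjunction whose free variables are parameters. Its conjuncts are instances of members of $\Delta$ and *colour tests* $\chi(u)=\lambda$. It has *weight at most $k$* if all but at most $k$ of its constraints are instances of tame members of $\Delta$.

A *model* consists of values for $\vec x$ and a colouring $\chi:\mathbb N\to\Lambda$ that uses each colour infinitely often.

**Corollary 1 (Finite basis).** Let $\Phi$ be a set of patterns of weight at most $k$ over the same $\Delta,\Lambda,\vec x$. There is a finite $\Phi_0\subseteq\Phi$ such that every model of a member of $\Phi$ is a model of a member of $\Phi_0$.

*Proof.* Otherwise there are $\phi_n\in\Phi$ and models $M_n$ with $M_n\models\phi_n$ and $M_n\not\models\phi_m$ for all $m<n$. List the at most $k$ exceptional constraints of each $\phi_n$. After passing to a subsequence, the lists have equal length, and their $i$th entries are instances of the same $\delta_i\in\Delta$.

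Fix witnesses for $\phi_n$ in $M_n$, and let $U_n$ consist of these witnesses and the values of $\vec x$. Label $u\in U_n$ with three items:

* its colour in $M_n$;
* the set of parameters with value $u$;
* the set of pairs $(i,j)$ such that $u$ is the $j$th argument of $\delta_i$ in the $i$th exceptional constraint.

Apply Theorem 1 to the tame members of $\Delta$, obtaining $g:U_m\to U_n$ with $m<n$. The map $g$ preserves colours and tame members of $\Delta$. It sends the parameter values of $M_m$ to those of $M_n$. It also sends the arguments of each exceptional constraint of $\phi_m$ to those of the corresponding constraint of $\phi_n$, which satisfy $\delta_i$. So the images of the witnesses show that $M_n\models\phi_m$, a contradiction. ∎

**Lemma 5.** Let $H(\vec x)$ be a Presburger formula and $\Phi$ a finite set of patterns. Suppose that $\Phi$ has no colour tests, or that its wild constraints contain only parameters. Then it is decidable whether every model of $H$ satisfies a member of $\Phi$.

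*Proof.* The first case is a sentence of Presburger arithmetic. For the second case, we first reduce the witnesses to finitely many terms. Let $\mathrm{nx}_\lambda(a)$ now denote the least number of colour $\lambda$ that is at least $a$.

Let $\phi\in\Phi$, and take $c_0,F,L$ from Lemma 3 for its tame constraints. Suppose that $\phi$ holds in a model. Let $U$ consist of its witnesses, the parameter values and $0,\dots,c_0$. From $\phi$ we can compute a bound $N$ on $|U|$ and a bound $D$ on the number of pairs $(\ell,\vec u)$ with $\ell\in L$ and $\vec u$ over $U$.

Call $g:U\to\mathbb N$ *good* if it fixes the parameter values and $0,\dots,c_0$, and preserves colours, all $R_f$ and all $\ell\neq 0$. The identity is good. By Lemma 3, every good map sends the witnesses to witnesses. Take a good $g$ for which $\sum_u g(u)$ is least.

Let $u\in U$ be neither a parameter value nor at most $c_0$. Let $\lambda$ be its colour, and put
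$$\beta=\max\{f(g\vec u)\mid f\in F,\ \vec u\text{ over }U,\ f(\vec u)\le u\}.$$
Lowering $g(u)$ to any number of colour $\lambda$ in $[\beta,g(u))$ keeps all the relations $R_f$. Each required disequality excludes at most one such number, since it is affine in $g(u)$ and true at the present value. By minimality there are at most $D$ such numbers. Hence
$$g(u)=(\mathrm{nx}_\lambda\circ\mathrm{succ})^d(\mathrm{nx}_\lambda(\beta))\quad\text{for some }d\le D.$$
By induction along $U$, every $g(u)$ is the value of a term of height at most $N(2D+2)$ built from $\vec x$, $0,\dots,c_0$, $F$ and the $\mathrm{nx}_\lambda$. So the quantifiers of $\phi$ can be replaced by finite disjunctions over these terms.

Do this throughout $H\wedge\neg\bigvee\Phi$, and write $\chi(t)=\lambda$ as $\mathrm{nx}_\lambda(t)=t$. Replace the subterms headed by $\mathrm{nx}$, innermost first, by fresh variables $e_j$. This leaves a Presburger formula and finitely many requirements $\mathrm{nx}_{\lambda_j}(t_j)=e_j$.

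The requirements restrict the colours of only finitely many numbers. So some colouring meets them if and only if
$$\bigwedge_jt_j\le e_j\ \wedge\ \forall z\bigvee_{\mu\in\Lambda}\bigwedge_j\big((z=e_j\to\mu=\lambda_j)\wedge(t_j\le z<e_j\to\mu\ne\lambda_j)\big).$$
This is again a Presburger formula, so the existence of a countermodel is decidable. ∎

## 4 Weakest Postconditions as Patterns

Fix $P$, $\mathbb C$, $Q$ and one disjunct $\exists\vec y.\varphi$ of $Q$. The parameters $\vec x$ are:

* the variables of $X$ and $\vec y$;
* one variable for each endpoint of $\varphi$;
* one variable for each endpoint of $P$ that contains only fixed variables.

Let $H(\vec x)$ say that these endpoint variables equal their terms, and that $\mathrm{Ex}(\varphi)$ and the constraints of $\varphi$ hold.

Let $A_1,\dots,A_d$ be the $\mathsf{arr}$ atoms of $\varphi$, and put $\Lambda=\{0,\dots,K-1\}^d$. A model $M$ of $H$ determines a state $\sigma_M$ satisfying $\exists\vec y.\varphi$, in which the cell of $A_j$ at offset $i$ holds the $j$th component of $\chi(i)$. Every state satisfying $\exists\vec y.\varphi$ arises in this way.

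**Proposition 1.** There are a finite set $\Delta$ and a number $k_0$ with the following property. For every trace $\tau$ of $\mathbb C$ with $k$ wild steps, one can compute a finite set $\Phi_\tau$ of patterns over $\Delta,\Lambda,\vec x$, of weight at most $k_0+k$, such that for all models $M$ of $H$,
$$\sigma_M\in\mathrm{WPO}[\![P,\tau]\!]\iff M\text{ satisfies a member of }\Phi_\tau.$$
If $\mathbb C$ is tame and $P$ is anchored, the wild constraints of $\Phi_\tau$ contain only parameters. If $d=0$, then $\Phi_\tau$ has no colour tests.

*Proof.* We treat each disjunct $\exists\vec z.\psi$ of $P$ separately and take the union of the results.

*The store.* Put $\tau$ in single-assignment form. That is, take a fresh variable for the initial value of each non-fixed variable of $X$, and one for the result of each step that assigns. Rename $\psi$ to refer to the initial values.

Let $V$ consist of these fresh variables, the parameters, $\vec z$, and a variable for each endpoint of $\psi$ that has no parameter. Add to $V$ variables for $0$ and for the numerals used as operands in $P,\mathbb C,Q$. Begin with the conjunction of:

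* the constraints of $\psi$ and of the steps of $\tau$;
* the equations that define the new endpoint and numeral variables;
* the equations between each non-fixed variable of $X$ and its last version.

*The shape of the heap.* Split into finitely many cases according to the order type of $V$, as in the canonicalization of [13]. Add the corresponding chain of $<$ and $\approx$ to the conjunction.

The order type decides $\mathrm{Ex}(\psi)$. If this holds, it also identifies the initial $\mathrm{len}$ and $\mathrm{ext}$ of each block named in $V$ as members of $V$. All other blocks are empty throughout.

A successful allocation of size $v$ sets $\mathrm{len}$ to $v$ and $\mathrm{ext}$ to $\max(\mathrm{ext},v)$. A successful deallocation sets $\mathrm{len}$ to $0$. By induction along $\tau$, the order type therefore determines $\mathrm{len}$ and $\mathrm{ext}$ after every step. It also decides whether each heap command can have the exit condition that $\tau$ prescribes.

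Discard the case if $\mathrm{Ex}(\psi)$ fails, if a heap step is impossible, or if the final values of $\mathrm{len}$ and $\mathrm{ext}$ differ from those described by $\varphi$. Discard all cases if $\tau$ contains $(\mathtt{error}(),ok)$ or an $er$ step of a command that cannot fail.

*The contents of the heap.* Call a cell *named* if its block and offset are values of members of $V$. The order type decides which named cells coincide, when they are live, and which atoms of $\psi$ and $\varphi$ contain them. We keep a *content variable* for each live named cell, as follows.

1. A named cell that is initially live gets a fresh variable $w$. Add $w\approx v$ if it belongs to a points-to atom of $\psi$ with content $v$. Otherwise add $w<K$.
2. At an allocation, each named cell that becomes live gets a fresh variable $w$, with $w<K$.
3. A successful store replaces the content variable by the stored operand. A successful load equates its result with the content variable.
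4. At the end, let $(p,i)$ be a live named cell with content variable $w$. Add $w\approx v$ if it belongs to a points-to atom of $\varphi$ with content $v$. If it belongs to $A_j$, add $\bigvee_{\lambda\in\Lambda}(\chi(i)=\lambda\wedge w\approx\lambda_j)$.

Distribute the disjunctions, and existentially quantify all variables other than the parameters. This gives $\Phi_\tau$.

*Correctness.* An execution of $\tau$ from $\exists\vec z.\psi$ to $\sigma_M$ supplies witnesses for one of the patterns.

Conversely, witnesses determine the stores, the shapes and the contents of named cells along $\tau$. It remains to fill the unnamed cells. Whenever such a cell is live initially or becomes live by an allocation, give it its value in $\sigma_M$ if it is live there, and $0$ otherwise.

The cells of all points-to atoms of $\varphi$ and $\psi$ are named. Hence these values are data, and both $\psi$ and $\mathtt{alloc}$ permit them. No load or store touches an unnamed cell. We obtain an execution of $\tau$ from $\exists\vec z.\psi$ to $\sigma_M$.

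*The constraints used.* They are instances of the constraints of $\mathbb C$ and $P$, of the equations for the endpoints of $P$, and of finitely many basic constraints that do not depend on $\tau$. These form $\Delta$.

Wild members of $\Delta$ are used only for wild steps, constraints of $\psi$, and endpoint equations of $\psi$. Let $k_0$ bound the number of the last two kinds. If $P$ is anchored, no endpoint equations are added, and the wild constraints of $\psi$ contain only fixed variables, which are parameters. Colour tests arise only from the atoms $A_j$. ∎

## 5 Finite Completeness and Decidability

**Theorem 2 (Finite derivability).** For all $P,\mathbb C,\epsilon,Q$, the following are equivalent.

1. $\vdash[P]\ \mathbb C\ [\epsilon:Q]$.
2. For some $k$, the traces in $\mathrm{Tr}_\epsilon(\mathbb C)$ with at most $k$ wild steps cover $Q$ from $P$.

In particular, if $\mathbb C$ has tame loops, the triple is derivable if and only if it is valid.

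*Proof.* Lemma 2 shows that (1) implies (2).

Assume (2), and fix a disjunct of $Q$. Let $\Phi$ be the union of the sets $\Phi_\tau$ over the traces in (2). Its patterns have weight at most $k_0+k$, and every model of $H$ satisfies one of them. By Corollary 1, finitely many of the patterns suffice, and these come from finitely many traces. By Proposition 1, those traces cover the disjunct from $P$. Take the union over the disjuncts of $Q$, and apply Lemma 2.

If the loops of $\mathbb C$ are tame, each occurrence of a wild command contributes at most one step to a trace. Then (2) is equivalent to validity. ∎

Theorem 2 will let us search for proofs. To search for refutations, we use the negative heaps: a final state lists every cell that an execution leading to it can have used.

**Lemma 6.** Given $P$, $\epsilon$, a program $\mathbb C$ with tame loops, and a state $\sigma'$, it is decidable whether $\sigma'\in\mathrm{WPO}[\![P,\tau]\!]$ for some $\tau\in\mathrm{Tr}_\epsilon(\mathbb C)$.

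*Proof.* Let $E$ be the domain of the heap of $\sigma'$. Every state on an execution ending in $\sigma'$ has its domain inside $E$. Such a state is given by a *shape*, which declares each cell of $E$ live, dead or absent, and a vector in $\mathbb N^{X\cup E}$. We give the entry $0$ to cells that are not live.

Between two given shapes, a step relates vectors by a finite disjunction of conjunctions. Each conjunction consists of basic constraints and, if the step has one, its own constraint. Indeed, an allocation has finitely many possible blocks and sizes inside $E$. The outcome of any other heap command is determined by comparing its operands with the finitely many cells of $E$.

Take a finite automaton for $\mathrm{Tr}_\epsilon(\mathbb C)$ in which every state lies on an accepting path. The number of wild steps on its paths is bounded, because the loops of $\mathbb C$ are tame. For an automaton state $q$ and a shape $S$, let $W_n(q,S)$ be the set of vectors of shape $S$ from which $\sigma'$ is reached along a path of length at most $n$ from $q$ to an accepting state.

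Each $W_n(q,S)$ is defined by a computable finite set of patterns without colour tests. These patterns use one finite $\Delta$ and have bounded weight, independently of $n$. By Corollary 1, the increasing sequence $W_n$ becomes constant.

The family $W_{n+1}$ is obtained from the family $W_n$ by a fixed operation. So the limit is reached at the first $n$ with $W_n=W_{n+1}$, and Presburger arithmetic recognizes this $n$. Finally, for a fixed shape, satisfaction of $P$ is a Presburger condition on the vector. We can therefore test whether the limit, at an initial state of the automaton, contains a vector satisfying $P$. ∎

**Theorem 3 (Decidability).** Validity of $[P]\ \mathbb C\ [\epsilon:Q]$ is decidable in each of the following cases.

* (a) $\mathbb C$ is tame and $P$ is anchored.
* (b) $\mathbb C$ has tame loops and $Q$ contains no $\mathsf{arr}$ atom. It may contain $\overline{\mathsf{arr}}$ atoms.

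For a valid triple, the algorithm also produces a derivation, without any oracle.

*Proof.* Run two searches in parallel.

The first enumerates the finite sets $T\subseteq\mathrm{Tr}_\epsilon(\mathbb C)$ and tests whether $T$ covers $Q$ from $P$. By Proposition 1, this means that for each disjunct of $Q$, every model of $H$ satisfies a member of $\bigcup_{\tau\in T}\Phi_\tau$. In both cases Lemma 5 decides this. By Theorem 2 and Lemma 2, the search succeeds exactly when the triple is valid, and it then gives a derivation.

The second enumerates the states satisfying $Q$ and uses Lemma 6 to look for one that is not reached. It succeeds exactly when the triple is invalid. ∎

Case (b) covers all triples of the array-free fragment, in which blocks have one cell, assertions describe single live or dead cells, and constraints compare operands.

## 6 The Dichotomy

For a set $\Gamma$ of constraints, a *$\Gamma$-program* is a program whose constraints are basic or are instances of members of $\Gamma$. We first show that every wild constraint can count.

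**Lemma 7.** Let $\alpha$ be wild, and let $u,n,w$ be variables. There are a numeral $u_0$, a constraint $G(n,w)$ and a loop-free $\{\alpha\}$-program $\mathsf{Step}$ with the following properties. $\mathsf{Step}$ has no heap commands and changes only $u$ and its own auxiliary variables. Moreover:

1. If $G(n,w)$ and $u_0\le u<n$, then $\mathsf{Step}$ can increase $u$ by exactly $1$.
2. For every $k$, there are values $n>u_0$ and $w$ satisfying $G$ such that at most $k$ runs of $\mathsf{Step}$, starting from $u=u_0$, always leave $u<n$.

*Proof.* Write $\alpha$ in the form (1). It has a solution, and $r,r'\ge1$. A program can fix any variables of $\alpha$ by assigning numerals to auxiliary variables.

If $w$ is irrelevant or constant and $\mathsf{Step}$ has finitely many outcomes for each $u$, then property 2 holds for large $n$. Unless stated otherwise, $G$ is $0\approx0$ and $u_0=0$.

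*Case 1: an inequality with $r'=1$.* Let $a=a_1$. Since (T4) fails, some $b=b_j$ satisfies $b<a$, or $b=a$ and $c\le-a$. Fix the other $y_l$ at $0$, and let $\mathsf{Step}$ be
$$v:=*;\ \mathtt{assume}(bv+c\le au);\ u:=v.$$
It has finitely many outcomes. For a large enough $u_0$, it allows $v=u+1$ whenever $u\ge u_0$.

*Case 2: an inequality with $r'\ge2$.* Let $b=b_1$, $a=a_1$ and $a'=a_2$. Fix the other variables at $0$, and let $\mathsf{Step}$ be
$$v:=*;\ \mathtt{assume}(bv+c\le au+a'w);\ u:=v.$$
If $b\le a$, let $G$ be $w\approx b+|c|$. Both properties follow.

If $b>a$, let $G$ be $(b-a)n+b+|c|\le a'w$, which gives property 1. For property 2, take the least $w$ satisfying $G(n,w)$ and put $\xi=(a'w-c)/(b-a)$. Then $n\le\xi\le n+e$ for a constant $e$ independent of $n$.

The test in $\mathsf{Step}$ is equivalent to $\xi-v\ge(a/b)(\xi-u)$. After at most $k$ runs from $0$, we therefore have $\xi-u\ge(a/b)^kn$. For large $n$ this exceeds $e$, so $u<n$.

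*Case 3: an equation.* We fix all but two variables, leaving an equation $\beta(y,x)$ in which $y$ determines $x$. Let $\mathsf{Step}$ choose $y,x,v$ arbitrarily, assume $y\le u$, $\beta(y,x)$ and $v\le x$, and set $u:=v$. It has finitely many outcomes. In choosing $\beta$, we may exchange the two sides of $\alpha$.

Suppose that some coefficient on the left differs from one on the right. We may assume that $y$ is on the left with coefficient $b$, that $x$ is on the right with coefficient $a$, and that $b>a$. Fix the other variables as in some solution. Then $\beta$ has solutions $(y_0+aj,\ x_0+bj)$ for all $j\ge0$. For large $u$, the largest $j$ with $y_0+aj\le u$ satisfies $u<y_0+a(j+1)\le x_0+bj$. This gives property 1 for a large enough $u_0$.

Otherwise all coefficients are equal. Since $\alpha$ has a solution, we may divide it to get $\sum y_j+c\approx\sum x_j$. If $r=r'=1$, then $c\ne0$ because (T3) fails, and we may assume $c>0$. If not, we may assume $r\ge2$, and we fix $y_2=|c|+1$ and all remaining variables except $y_1,x_1$ at $0$. In both situations $\beta$ is $x\approx y+e$ with $e\ge1$, which gives property 1. ∎

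**Theorem 4 (Dichotomy).** For a finite set $\Gamma$ of constraints, the following are equivalent.

1. Every member of $\Gamma$ is tame.
2. Every valid triple with a $\Gamma$-program is derivable.
3. Validity is decidable for triples with a $\Gamma$-program and an anchored precondition.
4. The valid triples of item 3 are recursively enumerable.

If these conditions fail, validity is $\Pi^0_1$-hard already for the precondition $\mathsf{emp}$ and postconditions without $\mathsf{arr}$ atoms.

*Proof.* Theorems 2 and 3 show that (1) implies (2) and (3), and (3) implies (4). Suppose that $\alpha\in\Gamma$ is wild. We refute (2) and (4).

Let $\mathcal M$ be a deterministic two-counter machine, started at instruction $0$ with both counters zero. Non-halting of such machines is $\Pi^0_1$-complete [16]. Take $\mathsf{Step},u_0,G$ from Lemma 7, and let $\mathbb C_{\mathcal M}$ be the following $\Gamma$-program.

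```
p := alloc(n);  u := u0;  top := 0;  pc := 0;
hi1 := 0;  lo1 := 0;  hi2 := 0;  lo2 := 0;
( Step;
  z := *;  assume(top < z);  assume(z <= n);
  p[top] := z;  top := z;
  Sim )*;
assume(n <= u);  free(p,0);
y := *     for every variable y of the program except p, n, w
```

The successive values of `top` form a chain $0=o_0<o_1<\cdots$, and round $j$ stores $o_j$ in the cell $(p,o_{j-1})$. A counter is represented by the distance from its `lo` pointer to its `hi` pointer along this chain.

The program `Sim` is a choice over the non-halting instructions of $\mathcal M$. Each branch tests `pc`, performs its instruction, and assigns the next numeral to `pc`. The instructions are implemented as follows.

* An increment is `hi := p[hi]`.
* A successful zero test is `assume(lo ≈ hi)`.
* A decrement is `assume(lo ≉ hi); lo := p[lo]`.

Before round $j$, all pointers are among $o_0,\dots,o_{j-1}$. So every load in that round reads a link that has already been stored. Thus each round simulates exactly one step of $\mathcal M$, and no command fails. Consider the triple
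$$[\mathsf{emp}]\ \mathbb C_{\mathcal M}\ [ok:\overline{\mathsf{arr}}(p,0,n)*u_0<n*G(n,w)].\tag{2}$$

Suppose that $\mathcal M$ does not halt, and take a state satisfying the postcondition. Allocate its block $p$ and run $n-u_0$ rounds, increasing `u` and `top` by $1$ each time. The final test succeeds, and the last line produces the required store. So (2) is valid.

Suppose that $\mathcal M$ halts after $k$ steps. Then no execution completes more than $k$ rounds. Property 2 of Lemma 7 gives a state of the postcondition that is not reached. So (2) is invalid.

This proves $\Pi^0_1$-hardness and refutes (4). Finally, fix a machine that does not halt. A finite set of traces has a bounded number of rounds, so by property 2 it does not cover the postcondition. By Lemma 2, the valid triple (2) is not derivable. ∎

The same simulation shows how strong tame programs are, and why we chose our memory model.

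**Proposition 2.** Consider programs with only basic constraints.

* (a) It is undecidable whether such a program has an $ok$ execution from the empty heap, and likewise for an $er$ execution.
* (b) If $\mathsf{arr}$ described cells with arbitrary natural numbers, validity would be $\Pi^0_1$-hard, even for anchored preconditions.
* (c) Over the exact states of the flat memory of [13], validity is $\Pi^0_1$-hard, even for the precondition $\mathsf{emp}$.

*Proof.* (a) Delete $\mathsf{Step}$ from $\mathbb C_{\mathcal M}$, and replace the final test by the test that `pc` is the halting instruction. The initial value of $n$ is arbitrary, so there is an $ok$ execution exactly when $\mathcal M$ halts. For $er$ executions, append $\mathtt{error}()$.

(b) Take $u_0=0$, and let $\mathsf{Step}$ be $v:=q[u];\ \mathtt{assume}(u<v);\ u:=v$. Replace the final test by a choice between testing $n\le u$ and testing $q[u]\le u$, and do not overwrite $q$. Use the precondition $\mathsf{arr}(q,0,n)$ and the postcondition $\mathsf{arr}(q,0,n)*\overline{\mathsf{arr}}(p,0,n)*0<n$.

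For any contents of $q$, the final test succeeds after at most $n$ rounds. If $q[i]=i+1$ for all $i$, it needs exactly $n$ rounds. So the triple is valid exactly when $\mathcal M$ does not halt.

(c) Delete $\mathsf{Step}$ and the final test, and build the chain from cells obtained by $\mathtt{alloc}(1)$, one initially and one in each round. After the loop, walk along the chain and free every cell. Then overwrite all program variables arbitrarily.

An execution with $j$ rounds leaves exactly $j+1$ dead cells, at arbitrary addresses. Hence the postcondition $\overline{\mathsf{arr}}(x,y)$, with fresh $x$ and $y$, gives a valid triple exactly when $\mathcal M$ does not halt. ∎

Part (a) shows that the partial correctness triple $\{\mathsf{emp}\}\ \mathbb C\ \{\mathsf{false}\}$ is undecidable for tame programs. It does not conflict with Theorem 3, which checks a given description of a bug and does not decide whether some bug exists.

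## 7 Related Work

### 7.1 Completeness of under-approximate logics

De Vries and Koutavas [7] introduced the use of infinite disjunctions that Lee and Nakazawa [12, 13] follow. O'Hearn [18] proves completeness with semantic predicates and a backward variant rule. Completeness results have also been obtained for Separation Sufficient Incorrectness Logic [1] and for the concurrent logic Mizzle [17]. These results do not decide validity. We know of no earlier decision procedure for ISL triples with loops, and of no earlier characterization of the triples that unrolling proves.

Reinhard, Fasse and Jacobs [21] study when bounded proofs establish the memory safety of particular array traversals. Their question concerns all executions of a program. Ours concerns one execution for each final state.

### 7.2 Separation logic with array predicates

Brotherston, Gorogiannis and Kanovich [4] and Kimura and Tatsuta [11] decide entailment between symbolic heaps with arrays, under different restrictions on the existential variables of the succedent. The triple $[P]\ \mathtt{skip}\ [ok:Q]$ is the entailment $Q\models P$, so anchoring is a restriction of the same kind. Lemma 5 uses finite instantiation of quantifiers, a method familiar from the array property fragment [3].

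### 7.3 Well-quasi-orders and constraint systems

The closest decidable classes with loops are integral relational automata [5] and gap-order constraint systems [22, 2, 15]. They have finitely many integer variables and constraints $x+c\le y$ with $c\ge0$, and their basic reachability analysis rests on Dickson's lemma. Over the natural numbers, tame constraints strictly extend these by sums, coefficients and all linear disequalities. Our programs also have unbounded heaps. Well-quasi-orders on finite structures are used to prove termination of backward search in array-based systems [8].

Two ideas in the proof of Theorem 1 have earlier sources. Closure under pointwise minima is the dual of the max-closure of Jeavons and Cooper [10]. The set of pinned elements is modelled on Pouzet's kernel of a relational structure (see [19]).

## 8 Conclusions and Future Work

For block memory and array predicates over finite data, a valid ISL triple between finite assertions needs infinitely many unrollings exactly when it needs unboundedly many wild steps. The tame constraints are the largest set of linear constraints that can be added to basic comparisons while keeping finite completeness. They are also the largest such set that keeps validity decidable for anchored preconditions.

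Our proof gives no complexity bound for the decision procedure, and finding one is the first open problem. A second is to identify structural classes of wild loops, such as single array traversals, for which backward variants can be computed and combined with Theorem 2.

## A Proof of Lemma 1

We define $\mathsf{wpo}$ for one step and iterate along the trace. Weakest postconditions commute with disjunction, and with existential quantification over variables that do not occur in the step. So it suffices to treat a symbolic heap $\psi$.

We allow Boolean combinations of constraints as conjuncts, since they distribute into finite disjunctions. Let $\theta$ replace $x$ by a fresh variable $x'$. For a spatial atom $A$ with block $q_A$ and range $[l_A,r_A)$, put
$$\mathrm{in}_A(p,i)=(q_A\approx p\wedge l_A\le i<r_A),\qquad \mathrm{live}_\psi(p,i)=\bigvee_{A\text{ live in }\psi}\mathrm{in}_A(p,i).$$

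**Failing steps.** The result is $\psi$ for $\mathtt{error}()$. It is $\psi*\neg\mathrm{live}_\psi(p,i)$ for a load or store, and $\psi*\neg(i\approx0\wedge\mathrm{live}_\psi(p,0))$ for $\mathtt{free}(p,i)$. For the other commands it is $\mathsf{false}$.

**Successful steps that do not use the heap.** The results for $\mathtt{skip}$, $\mathtt{error}()$ and $\mathtt{assume}(\alpha)$ are $\psi$, $\mathsf{false}$ and $\psi*\alpha$. For $x:=*$ the result is $\exists x'.\psi\theta$, and for $x:=t$ it is $\exists x'.\psi\theta*x\approx t\theta$.

**Loads and stores.** Let $y$ be fresh. For each live atom $A$, write $\psi=A*\psi'$ and define
$$
\rho_A=\begin{cases}
\psi'*\mathrm{in}_A(p,i)*y\approx v_A&\text{if }A\text{ is a points-to atom with content }v_A,\\
\psi'*\mathrm{in}_A(p,i)*y<K*\mathsf{arr}(q_A,l_A,i)*\mathsf{arr}(q_A,i+1,r_A)&\text{if }A\text{ is an }\mathsf{arr}\text{ atom.}
\end{cases}
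$$
Then $\psi*\mathrm{live}_\psi(p,i)$ is equivalent to $\bigvee_A\exists y.\ p[i]\mapsto y*\rho_A$. Hence the results for $p[i]:=v$ and $x:=p[i]$ are, respectively,
$$\bigvee_A\exists y.\ p[i]\mapsto v*\rho_A\qquad\text{and}\qquad\bigvee_A\exists x',y.\ (p[i]\mapsto y*\rho_A)\theta*x\approx y.$$
The second formula differs from the rule LoadArr of [13]. The postcondition of that rule does not relate $x$ to the cell that was read, so it can include unreachable states.

**Deallocation.** Split into cases by adding $q_A\approx p$ or $q_A\not\approx p$ for each live atom $A$. Replace each live atom with $q_A\approx p$ by $\overline{\mathsf{arr}}(q_A,l_A,r_A)$. Add $\mathrm{Ex}(\psi)$, $i\approx0$ and $\mathrm{live}_\psi(p,0)$.

Every result of $\mathtt{free}(p,i)$ satisfies one of these formulas. Conversely, given a state satisfying one of them, restore the contents of the replaced atoms, using $0$ in arrays. The restored heap is exact by $\mathrm{Ex}(\psi)$. It satisfies $\psi$, and $\mathtt{free}(p,i)$ leads from it to the given state.

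**Allocation.** Work with the atoms of $\psi\theta$, and put $v'=v\theta$. Split into cases by adding $q_A\approx x$ or $q_A\not\approx x$ for each $\overline{\mathsf{arr}}$ atom $A$. Replace each such atom with $q_A\approx x$ by
$$\overline{\mathsf{arr}}(q_A,\max(l_A,v'),\max(r_A,v')),$$
and remove the maxima by further case distinctions. Add $\mathsf{arr}(x,0,v')$, $0<v'$, $\mathrm{Ex}(\psi\theta)$ and $\neg\mathrm{live}_{\psi\theta}(x,0)$, and quantify $x'$ existentially.

Every result of $x:=\mathtt{alloc}(v)$ satisfies one of these formulas. Conversely, given a state satisfying one of them, delete the cells $(x,i)$ with $i<v'$, restore the original dead ranges, and give $x$ the value of $x'$. This yields a state satisfying $\psi$ in which the chosen block has no live cell. The allocation leads from it to the given state. ∎
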